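\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Dec}{\operatorname{Dec}}
\newcommand{\slack}{\operatorname{slack}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\APX}{$\mathcal{APX}$}
\newcommand{\PTAS}{$\mathcal{PTAS}$}
\newcommand{\prob}{$1|\alpha(t_i),G|C_{max}$}

\begin{document}

\title{Approximation schemes and minimal hard topologies for stretched coupled-tasks scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for which compatibility graphs the makespan of stretched coupled-tasks on one processor admits an approximation scheme. We give a randomized scheme for triangle-free graphs of bounded clique-width when compatible tasks have different stretch factors, with no bound on the ratio between these factors. When equal factors are allowed, the problem is \APX-hard on bipartite graphs with nested neighbourhoods, on their complements and on threshold graphs. It is therefore \APX-hard on every hereditary class containing arbitrarily large half graphs. These three classes are minimal: each of their proper hereditary subclasses admits a randomized scheme. We also obtain a dichotomy between randomized schemes and \APX-hardness for all classes defined by one forbidden induced subgraph.
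\end{abstract}

\section{Introduction and model}

A radar or a sonar emits a signal, waits for a prescribed time and then processes the echo. The processor can serve another sensor during the wait, provided that the two signals do not interfere. Shapiro \cite{Shapiro} modelled such an acquisition by a \emph{coupled-task}: two non-preemptive sub-tasks separated by an idle time of fixed length. Interference is described by a \emph{compatibility graph} $G$ on the tasks. The span of a task runs from the start of its first sub-task to the end of its second one, and only adjacent tasks may have overlapping spans.

A task $x$ is \emph{stretched} if both sub-tasks and the idle time last $\alpha(x)$, its \emph{stretch factor}. Minimizing the makespan of $n$ such tasks on one processor is denoted by \prob. Orman and Potts \cite{OP} proved strong $\mathcal{NP}$-hardness for complete graphs, and executing the tasks one after another gives the ratio $3/2$ on every graph.

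Darties, Giroudeau, K\"onig and Simonin \cite{DGKS} asked how the topology of $G$ governs the problem. They considered $k$-stage bipartite graphs, in which every edge leads from a task of one layer to a larger task of the next layer. They obtained an $\mathcal{FPTAS}$ for stars, a \PTAS{} for complete $1$-stage graphs, and the ratios $7/6$ and $13/9$ for one and two stages. Their algorithms rely on results for subset sum and multiple knapsack problems \cite{CKP,Dawande}, and they left the case of $k$ stages open. Further lower bounds and an algorithm for quasi split graphs appear in \cite{GKDS}.

A related question has been studied for parallel machines with assignment restrictions. There, bounded rank-width gives a \PTAS{} \cite{JMS}, whereas interval restrictions do not unless $\mathcal P=\mathcal{NP}$ \cite{MJ}. That scheme rounds the processing times. This is not possible here, since an idle time cannot be exceeded by any amount.

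\subsection{Contribution}

A \emph{tie} is an edge of $G$ whose ends have the same stretch factor. A class of graphs is \emph{hereditary} if it is closed under induced subgraphs. A graph has \emph{neighbourhood diversity} at most $q$ if its vertices fall into $q$ types that determine the adjacency of distinct vertices.

Call a graph \emph{nested} if its vertices can be split into sets $A,B$ and given real positions so that each set is a clique or an independent set, and $a\in A$ is adjacent to $b\in B$ exactly when $pos(a)\le pos(b)$. According to whether zero, one or two of the sets are cliques, we get the \emph{difference graphs}, the \emph{threshold graphs} and the \emph{co-difference graphs}. (Difference graphs are also called chain graphs, but a chain in \cite{DGKS} is a path.) A \emph{half graph} of order $t$ in $G$ consists of distinct vertices $a_1,b_1,\dots,a_t,b_t$ such that $a_ib_j$ is an edge exactly when $i\le j$.

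Table~\ref{tab} lists our results. Its first line extends the scheme of \cite{DGKS} from complete $1$-stage graphs to all $k$-stage bipartite graphs of bounded clique-width, for any number of stages. Difference graphs are bipartite and have clique-width at most three, so the absence of ties cannot be dropped from that line.

\begin{table}[h]
\centering
\begin{tabular}{|p{6.6cm}|l|l|}
\hline
\textbf{Topology}&\textbf{Result}&\textbf{Theorem}\\ \hline
Triangle-free, bounded clique-width, no tie & randomized \PTAS & \ref{th:ptas}\\ \hline
Bounded neighbourhood diversity; complete multipartite & randomized \PTAS & \ref{th:ptas}\\ \hline\hline
Difference; threshold; co-difference & \APX-hard & \ref{th:hard}\\ \hline
Proper hereditary subclass of one of these & randomized \PTAS & \ref{th:border}\\ \hline
Hereditary, with arbitrarily large half graphs & \APX-hard & \ref{th:border}\\ \hline\hline
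$H$-free, $H$ induced in $P_3$ or $\overline{P_3}$ & randomized \PTAS & \ref{th:border}\\ \hline
$H$-free, any other $H$ & \APX-hard & \ref{th:border}\\ \hline
\end{tabular}
\caption{Approximability according to the compatibility graph. $P_3$ is the path on three vertices.}
\label{tab}
\end{table}

The main difficulty for the scheme is that tasks of unboundedly many scales compete for the same idle times. We combine shifting \cite{HM}, conditioning in a linear program \cite{SA} and linear grouping \cite{FL}, applied to a fractional solution as in \cite{FKS}. A slot may serve a task other than the one for which it was opened, as in recent work on throughput \cite{Cher}. The new step is a damped form of conditioning (Section~\ref{sec:round}). It prevents a random decision about a few large tasks from unbalancing a much greater mass of small ones.

The main difficulty for the hardness result is that a nested graph has only one linear order in which to encode a formula. We therefore first arrange a constraint system so that all its incidences preserve order.

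\begin{remark}\label{rem}
Suppose that the spans of $x$ and $y$ overlap and that $\alpha(y)\le\alpha(x)$. If a sub-task of $x$ meets the span of $y$, it lies in the idle time of $y$. Then $\alpha(x)=\alpha(y)$ and the tasks form a \emph{pair}, which keeps the processor busy for $4\alpha(x)$ time units. Otherwise $y$ lies in the idle time of $x$, together with its partner if it has one (compare \cite[Remark 1]{DGKS}).

Up to useless waiting, a schedule is thus a forest. Its nodes are single tasks, of length $3\alpha$, and pairs, which have length $4\alpha$ and are leaves. The children of $x$ have total length at most $\alpha(x)$, and each task is adjacent to its partner and to all its ancestors. Every such forest is a schedule, whose makespan is the total length of the roots. Let $W=\sum_x\alpha(x)$. For a single task $x$, let $\slack(x)$ be $\alpha(x)$ minus the length of its children. Then
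\begin{equation}\label{eq:slack}
C_{max}=2W+\sum_{x\text{ single}}\slack(x)\ \ge\ 2W .
\end{equation}
\end{remark}

\subsection{Prerequisites}

\subsubsection{Performance ratio}

For each fixed $\epsilon>0$, a \emph{randomized \PTAS} returns in polynomial time a feasible schedule of expected makespan at most $(1+\epsilon)\OPT$. By \emph{\APX-hard} we mean that approximation within some constant $\rho>1$ is $\mathcal{NP}$-hard. This excludes a \PTAS{} unless $\mathcal P=\mathcal{NP}$, and a randomized one unless $\mathcal{NP}\subseteq\mathcal{BPP}$.

\subsubsection{Known results}

Distances between words or functions are relative Hamming distances. Besides efficiently encodable binary codes of constant rate and distance, we use the following results.

\begin{enumerate}
\item[(K1)] \emph{Monotone expanders} \cite{BY}. There are constants $d_0,c_0>0$ with the following property. For every $N$, one can construct in polynomial time $d_0$ strictly increasing partial maps $\psi_l$ of $\{1,\dots,N\}$ to itself, such that every set $S$ with $|S|\le N/2$ is left by at least $c_0|S|$ edges $\{i,\psi_l(i)\}$. (For bounded $N$, use the complete graph.)

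\item[(K2)] \emph{Assignment testers} \cite{Dinur}. There are constants $q,c_1>0$ and a polynomial-time algorithm that turns a circuit into a list of predicates, each reading $q$ bits of the input and of an auxiliary proof. An accepted input has a proof satisfying all predicates. An input at distance at least $\theta\le1$ from all accepted inputs violates at least a fraction $c_1\theta$ of them, whatever the proof.

\item[(K3)] \emph{Low-degree test} \cite[Theorem 7]{FS}. Let $F$ be a finite field with $|F|\ge c_2d$, where $c_2$ is an absolute constant. Let $f:F^m\to F$, and let $P_{x,y}$ be univariate polynomials of degree at most $d$. If $\Pr_{x,y,t}[P_{x,y}(t)\ne f(x+ty)]\le\theta\le1/16$, then $f$ is within $2\theta$ of a polynomial of total degree at most $d$.

\item[(K4)] \emph{Linearity test} \cite{BCHKS}. If $f:\mathbb F_2^L\to\mathbb F_2$ satisfies $\Pr_{x,y}[f(x)+f(y)\ne f(x+y)]\le\theta$, then $f$ is within $\theta$ of a linear function.

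\item[(K5)] \emph{Assignment rounding} \cite{ST}. Suppose that jobs with sizes are fractionally assigned to machines, with a linear cost. In polynomial time one finds an integral assignment of no greater cost, using only pairs of the fractional one. Each machine receives at most its fractional number of jobs, rounded up. Without its largest job, its load is at most its fractional load.

\item[(K6)] \emph{Clique-width} \cite{OS}. For a graph of bounded clique-width, one finds in polynomial time a rooted binary tree whose leaves are the vertices, such that the set of vertices under any node has boundedly many distinct neighbourhoods outside that set.
\end{enumerate}

\section{Computational complexity for nested compatibility graphs}

We first construct hard constraint systems with order-preserving incidences. We then turn them into a factor problem, and finally into scheduling instances.

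\subsection{Ordered constraint systems}

An \emph{ordered system} of width $\Delta$ and parameter $s$ consists of:
\begin{itemize}
\item linearly ordered variables, which are strings of at most $s$ bits;
\item linearly ordered constraints, which are circuits of size at most $s$;
\item strictly increasing partial maps $\varphi_1,\dots,\varphi_\Delta$ from constraints to variables.
\end{itemize}
Constraint $C$ reads the variables $\varphi_j(C)$. The \emph{gap} is the least fraction of constraints violated by an assignment.

A \emph{table system} of width $\Delta$ has an odd modulus $M$, ordered \emph{tables} of variables indexed by $\mathbb Z_M$, ordered \emph{tests}, and non-decreasing partial maps $\varphi_1,\dots,\varphi_\Delta$ from tests to tables. A test $c$ stands for $M$ constraints $(c,i)$. Constraint $(c,i)$ reads entry $\lambda i+a$ of table $\varphi_j(c)$ for each $j$, where $\lambda\in\{1,2\}$ and $a\in\mathbb Z_M$ depend only on $(c,j)$. Parameter and gap are defined as before.

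The next lemma is the expander replacement of \cite{PY}. Its compatibility with lexicographic orders is also exploited in \cite{DW}.

\begin{lem}\label{lem:cloud}
A table system of width $\Delta$, parameter $s$ and gap $\gamma$ can be turned in polynomial time into an ordered system of width $O(\Delta)$, parameter $O(s)$ and gap $\Omega(\gamma/\Delta)$. Satisfiability is preserved.
\end{lem}

\begin{proof}
For each table $T$, make one copy for every $u=(j,c)$ with $\varphi_j(c)=T$, and let the $j$th read of $c$ use this copy. Order the new variables $(T,u,i)$ lexicographically. Put the expander (K1) on the ordered copies of $T$, and add all equalities $(T,u,i)=(T,\psi_l(u),i)$. List first the constraints $(c,i)$ and then the equalities $(l,T,u,i)$, both lexicographically.

The equalities need $2d_0$ increasing maps. The $j$th read splits into three strictly increasing maps, according to the value of $\lfloor(\lambda i+a)/M\rfloor$. The number of constraints grows by a factor $O(\Delta)$, and a satisfying assignment can be copied.

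Conversely, give each old entry the most frequent value among its copies. Any other value occupies at most half of the copies. By (K1), the number of dissenting copied entries is at most $2/c_0$ times the number of violated equalities. Since $M$ is odd, each copied entry is read by one constraint $(c,i)$. Thus the number of old violations is at most a constant times the number of new ones.
\end{proof}

We now need to read a prescribed bit of a table using only such cyclic accesses. Both constructions below use the cyclic group $K^*$ of a finite field. The first certifies a value by polynomial division, a standard device (see \cite{BS}).

\begin{lem}\label{lem:code}
Fix $q$. There is $\delta>0$ such that, for every large enough odd $L$, there are fields $F\subseteq K$ of characteristic two, an encoding of $L$-bit words as tables indexed by $K^*$, and a map $\Dec$ from arbitrary tables to words, with the following property.

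Given positions $p_1,\dots,p_q$ and a predicate $\Pi$ on $q$ bits, one can construct checks indexed by $(r,t,x)\in K\times F\times K^*$. Check $(r,t,x)$ reads $O(q)$ entries of tables $T_1,\dots,T_q$ and of auxiliary tables $U$ and $U_r$. For fixed $(r,t)$, each read uses a fixed table and an index $cx$ or $cx^2$ with fixed $c\in K^*$. Moreover:
\begin{enumerate}
\item[(a)] If each $T_k$ encodes a word $w^k$ and $\Pi(w^1_{p_1},\dots,w^q_{p_q})$ holds, then some auxiliary tables pass all checks.
\item[(b)] If less than a fraction $\delta$ of the checks fail, then the bits $\Dec(T_k)_{p_k}$ satisfy $\Pi$.
\end{enumerate}
In version~I, $|K|=L^{O(1)}$, and entries and checks have size $(\log L)^{O(1)}$. In version~II, $|K|=2^L$, and they have size $O(1)$. The construction takes time polynomial in $|K|$.
\end{lem}

\begin{proof}
In the analysis, all tables are extended by the value $0$ at $0$. Write $\Gamma=(T_1,\dots,T_q,U)$.

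\emph{Version I.} Let $h=\lceil\log_2L\rceil$, $m=\lceil\log L/\log h\rceil$ and $d=mh$. Choose $|F|=\Theta(d)$ with $|F|\ge\max(c_2d,4(d+1))$. Let $K$ be the extension of degree $m$, identified with $F^m$. Then $|K|=L^{O(1)}$. Fix distinct points $z_1,\dots,z_L$ in a grid of side $h$. Encode $w$ by an interpolating polynomial $f$ of degree at most $d$ with $f(z_p)=w_p$. Set $\Dec(T)_p=1$ exactly when a fixed polynomial of degree at most $d$ nearest to $T$ has value $1$ at $z_p$.

An entry of $U$ has coordinates $U_{k,i}\in F$, for $k\le q$ and $i\le m$. An entry of $U_r$ is a vector of univariate polynomials of degree at most $d$, one for each coordinate of $\Gamma$. Check $(r,t,x)$ requires that:
\begin{itemize}
\item $U_r(x)$ evaluated at $t$ equals $\Gamma((1+tr)x)$, unless $1+tr=0$;
\item the values $\beta_k(x)=T_k(x)-\sum_i(x-z_{p_k})_i\,U_{k,i}(x)$ are bits satisfying $\Pi$.
\end{itemize}
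For (a), obtain the $U_{k,i}$ by dividing $T_k$ successively by the $(x-z_{p_k})_i$, and let $U_r(x)$ be the restriction of these polynomials to the line $t\mapsto x+trx$.

For (b), take $\delta=1/100$. The pair $(x,rx)$ is uniform on $K^*\times K$. Hence every $F$-linear combination of the coordinates of $\Gamma$ fails the test of (K3) with probability at most $\delta+2/|K|\le2\delta$, and is within $4\delta$ of a polynomial. Distinct polynomials are at distance more than $12\delta$, so the nearest polynomial depends linearly on the combination.

Let $\hat\Gamma$ be the vector of nearest polynomials. At a point where $\Gamma\ne\hat\Gamma$, at least half of the combinations differ. Thus $\Gamma$ and $\hat\Gamma$ are within $8\delta$. The corresponding polynomials $\hat\beta_k$ have degree at most $d+1$, and they are bits satisfying $\Pi$ on a fraction at least $1-10\delta$ of the points. A non-constant polynomial of this degree takes values in $\{0,1\}$ on a fraction at most $2(d+1)/|F|\le1/2$. So $\hat\beta_k$ is constant, and evaluation at $z_{p_k}$ shows that it equals $\Dec(T_k)_{p_k}$.

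\emph{Version II.} Let $F=\mathbb F_2$, and let $K=\mathbb F_{2^L}$ have basis $z_1,\dots,z_L$. Neither $t$ nor $U_r$ is used. The linear functions on $K$ are the maps $x\mapsto\Tr(ux)$. We have $\Tr(x^2)=\Tr(x)$, and $\Tr(1)=1$ since $L$ is odd. The elements of trace zero are those of the form $y^2+y$.

Encode $w$ by the linear function with value $w_p$ at $z_p$, and decode through a nearest linear function. An entry of $U$ consists of bits $U_1,\dots,U_q$. Put
\[\beta_k(x)=T_k(z_{p_k}x^2)+U_k(x)+U_k(x^2).\]
The check requires $\Gamma(x)+\Gamma(rx)=\Gamma((1+r)x)$ if $r\notin\{0,1\}$. It also requires that all $\beta_k(x)$ vanish if $\Tr(x)=0$, and that they satisfy $\Pi$ if $\Tr(x)=1$.

If $T_k(x)=\Tr(ux)$ and $U_k(x)=\Tr(yx)$, then
\[\beta_k(x)=\Tr(vx^2),\qquad v=uz_{p_k}+y^2+y,\qquad \Tr(v)=T_k(z_{p_k}).\]
For (a), choose $y$ so that $v=w^k_{p_k}$. For (b), take $\delta=1/(20q)$. By (K4), each coordinate of $\Gamma$ is within $\delta$ of a linear function. After replacing the coordinates by these functions, the requirement on the $\beta_k$ fails on a fraction at most $(3q+1)\delta<1/4$ of $K$. Each linear function $\beta_k$ thus vanishes on more than half of the hyperplane $\Tr(x)=0$, hence on all of it. So $v\in\{0,1\}$, and $v=\Tr(v)=\Dec(T_k)_{p_k}$. A successful point of trace one gives (b).
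\end{proof}

The two versions are now composed in the manner of \cite{ALMSS}.

\begin{lem}\label{lem:pcp}
There are constants $\Delta,s$ and $\gamma>0$ such that, for ordered systems of width $\Delta$ and parameter $s$, it is $\mathcal{NP}$-hard to distinguish gap $0$ from gap at least $\gamma$.
\end{lem}

\begin{proof}
Consider an ordered system of constant width $\Delta$ and arbitrary parameter $s$. Fix a binary code of constant distance $\theta$ for the values of the variables. For each constraint $C$, apply (K2) to the circuit stating that its input words are codewords of values satisfying $C$. Repeat predicates cyclically so that all lists have the same length. This loses at most a factor two in (K2). Pad codewords and proofs to a common odd length $L=s^{O(1)}$.

Create a table $T_v$ for the codeword of each variable $v$, and a table $T_C$ for each proof. Apply Lemma~\ref{lem:code} to the $e$th predicate of $C$, with the tables and positions that it reads and with fresh auxiliary tables. The tests are the tuples $(C,e,r,t)$, in lexicographic order. Each table read by a test is either $T_{\varphi_j(C)}$ or is indexed by one of the prefixes $C$, $(C,e)$, $(C,e,r)$. Order the tables of each kind by their indices. Then $O(\Delta)$ non-decreasing partial maps describe all reads. A generator identifies $K^*$ with $\mathbb Z_{|K|-1}$, so we have a table system. It is satisfiable if the original system is.

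Conversely, given any tables, assign to $v$ the value whose codeword is nearest to $\Dec(T_v)$, ignoring the padding. If these values violate $C$, then the decoded input words are at distance at least $\theta/(2\Delta)$ from every accepted input. By (K2), the decoded words violate a constant fraction of the predicates of $C$. For each of these, at least a fraction $\delta$ of the checks fail. Hence the gap decreases by at most a constant factor, and Lemma~\ref{lem:cloud} returns an ordered system of constant width.

View a \textsc{sat} formula of size $N$ as a system with one variable and one constraint, so that its gap is $0$ or $1$. Two applications of version~I take polynomial time and reduce the parameter to $(\log\log N)^{O(1)}$. One application of version~II then takes polynomial time and makes the parameter constant.
\end{proof}

\subsection{A monotone factor problem}

An instance of \textsc{monotone factor} is a $d$-regular bipartite multigraph whose left and right vertices are both numbered $1,\dots,N$. An edge $e$ has a left end $u(e)$, a right end $i(e)$, a weight $w_e\in\{1,\dots,d\}$ and a colour $j(e)\in\{1,\dots,m\}$. Each colour is a matching in which $u(e)<u(e')$ implies $i(e)<i(e')$. The left and right vertices have targets $b_u,b'_i\in\{0,\dots,d^2\}$, with $\sum_ub_u=\sum_ib'_i$. A set of edges \emph{satisfies} a vertex if its weight at that vertex equals the target.

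\begin{lem}\label{lem:factor}
For some constants $d,m$ and $\gamma>0$, it is $\mathcal{NP}$-hard to distinguish instances in which some edge set satisfies every vertex from instances in which every edge set leaves at least $\gamma N$ vertices unsatisfied.
\end{lem}

\begin{proof}
Replace each constraint of Lemma~\ref{lem:pcp} by a bounded number of clauses with at most three literals, using private auxiliary bits. Discard unused bits. The gap remains constant. As the maps $\varphi_j$ are injective, each bit occurs in at most $D$ clauses, for some constant $D\ge2$.

We start from the usual gadget for graph balancing \cite{EKS}. Put the literals on the left, and the bits and clauses on the right. Join each bit to its two literals by edges of weight $D$, and each clause to its literals by edges of weight $1$. The capacity $cap(v)$ is $D$ for literals and bits, and $|C|-1$ for a clause $C$. In an orientation, the load of a vertex is the weight entering it.

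A satisfying assignment gives an orientation within the capacities. Direct a heavy edge towards its literal exactly when that literal is false, and direct exactly one edge out of each clause, towards a true literal. Conversely, given an orientation, make $x$ true exactly when the heavy edge at $\bar x$ enters $\bar x$. Suppose that a clause, its literals and its bits respect their capacities. Some literal receives an edge from the clause, so its heavy edge enters the bit, and the other heavy edge enters the opposite literal. The first literal is thus true. Hence each overloaded vertex accounts for at most $D$ false clauses.

Add a mirror copy $v'$ of each vertex $v$, on the opposite side, together with mirror edges. Put $d=2D+1$, and join $v$ to $v'$ by $k_v=d-\deg(v)\ge cap(v)$ edges of weight $1$. Let $\omega_v$ be the original weight incident with $v$. Prescribe the load $cap(v)$ at $v$ and the load $\omega_v+k_v-cap(v)$ at $v'$. An orientation within the capacities extends to one with these exact loads: reverse it in the mirror, and use the new edges to bring each $v$ up to $cap(v)$. Conversely, an original vertex with its prescribed load respects its capacity in the gadget.

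Identify an orientation with its set of edges directed to the left. The left targets are the prescribed loads, and the right targets are the incident weights minus the prescribed loads. The two sums agree because the prescribed loads add up to the total weight.

It remains to order the vertices. Each vertex comes from a variable or a constraint of the ordered system, its owner. Each owner has boundedly many vertices, which we distinguish by boundedly many kinds, using different kinds for variables and constraints. The ends of an edge have equal or incident owners. Order each side by kind and then by owner. Colour an edge by the kinds of its ends, the map $\varphi_j$ (or the identity) relating their owners, and its number among parallel edges. Each colour is an increasing matching. Finally, $N$ is at most a constant times the number of clauses, which gives the gap.
\end{proof}

\subsection{Difference, threshold and co-difference graphs}

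\begin{thm}\label{th:hard}
The problem \prob{} is \APX-hard on difference graphs, on threshold graphs and on co-difference graphs. This holds even if the stretch factors are polynomially bounded integers within a constant ratio of each other.
\end{thm}

\begin{proof}
Take an instance from Lemma~\ref{lem:factor}, with $N$ large. Define the constants $R=d^2+1$, $\kappa=2R^m$ and $T=\kappa+1$. For $\sigma\in\{0,1\}$, put
\[c(e,\sigma)=R^{j(e)}+\sigma w_e,\qquad C_u=b_u+\sum_{u(e)=u}R^{j(e)},\qquad C'_i=b'_i+\sum_{i(e)=i}R^{j(e)}.\]
Thus $c(e,\sigma)\le\kappa$ and $C_u,C'_i\le d\kappa$. Let $\eta_i=(2N+1-i)\eta$, where $\eta$ is the inverse of an integer chosen below.

\emph{The tasks.} There are three kinds.
\begin{enumerate}
\item For each right vertex $i$, there is a group of $d\kappa$ \emph{grains}. Of these, $C'_i$ are large and have base $T+1$, and the others have base $T$. The stretch factor of the $k$th grain is its base plus $\eta_i-k\eta/(2d\kappa^2)$. For co-difference graphs only, we also create groups $N+1,\dots,2N$, with $C'_{N+i}=C'_i$.
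\item For each $e$ and $\sigma$, there are a \emph{port} $p_{e,\sigma}$ and its \emph{twin} $p'_{e,\sigma}$, both of stretch factor $3(\kappa T+c(e,\sigma)+\kappa\eta_{i(e)})$.
\item For each left vertex $u$, there is a \emph{host} $h_u$ with
\[\alpha(h_u)=9\Big(d\kappa T+C_u+\kappa\sum_{u(e)=u}\eta_{i(e)}\Big)+\frac{u\eta}{N+1}.\]
\end{enumerate}
The \emph{base} of a stretch factor or of a length is its value for $\eta=0$, and the rest is its \emph{excess}. All excesses are positive. Choose $\eta=\Theta(N^{-2})$ so that the excesses of all stretch factors sum to less than $1/10$. Multiplying all factors by $2d\kappa^2(N+1)/\eta$ at the end gives polynomially bounded integers.

Tasks of the same kind are within a factor less than three, so none fits into another. The only equal stretch factors are those of a port and its twin. Indeed, grains have distinct excesses, and the numbers $\alpha(h_u)/\eta$ have distinct fractional parts. The factor of a port determines $j(e)$, $i(e)$ and $\sigma$.

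\emph{The graph.} Give $p_{e,\sigma}$ the position $u(e)$, and $h_u$ the position $u$.
\begin{itemize}
\item \emph{Case 1: difference or threshold graphs.} The set $A$ consists of the ports and grains, and is independent or a clique, respectively. The independent set $B$ consists of the hosts and twins. Group $i$ has position $N+i$, and $p'_{e,\sigma}$ has position $N+i(e)$.
\item \emph{Case 2: co-difference graphs.} The clique $A$ consists of the ports and twins, and the clique $B$ of the hosts and grains. Group $i$ has position $4N-i$, and $p'_{e,\sigma}$ has position $4N-i(e)$.
\end{itemize}
In both cases, $h_u$ is adjacent to no twin, and to $p_{e,\sigma}$ exactly when $u(e)\le u$. A twin $p'_{e,\sigma}$ is adjacent to its port, and to group $i$ exactly when $i\le i(e)$. Grains are adjacent to no host in Case~1, and to all hosts and ports in Case~2.

Let $Z$ be the total stretch of the grains, and let $P=\frac13\sum_u\alpha(h_u)$. Put $C^*=2W+Z+P$ in Case~1 and $C^*=2W+Z$ in Case~2. Note that $C^*=O(N)$, and that the grains contribute exactly $Z$ to the slack in any schedule.

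\emph{From a factor to a schedule.} Suppose that the edge set with indicator $(\sigma_e)$ satisfies all vertices. Pack $p_{e,\sigma_e}$ into $h_{u(e)}$, and pair $p_{e,1-\sigma_e}$ with its twin. Share group $i$ among the $d$ twins $p'_{e,\sigma_e}$ with $i(e)=i$, giving each of them $\kappa$ grains of which $c(e,\sigma_e)$ are large. In Case~2, share group $N+i$ in the same way among the ports $p_{e,\sigma_e}$. Everything fits, and each task that receives children has slack at most its excess. In Case~1, the packed ports add a slack of at most $P$. By \eqref{eq:slack}, $C_{max}\le C^*+1$.

\emph{From a schedule to a factor.} Consider any schedule. Let $X$ be the set of ports packed into hosts, and let $P'\le P$ be their total stretch. These ports and their twins are single, since no twin is adjacent to a host. Let $S$ be the total slack of these twins. We claim that
\begin{equation}\label{eq:def}
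\max(P-P',S)\le C_{max}-C^*+1.
\end{equation}
In Case~1, hosts contain only ports, and ports of $X$ contain nothing. The total slack is then at least $Z+3(P-P')+P'+S$, which gives \eqref{eq:def}. In Case~2, the bound on $S$ is immediate. The hosts, the ports of $X$ and their twins leave room $3(P-P')+2P'$ for grains. Since $\sum_uC_u=\sum_{i\le N}C'_i$, all grains together have length $3Z\le2P+1$. At least $P-P'-1$ of this room is therefore unused, and \eqref{eq:def} follows.

Call $u$ \emph{full} if the base lengths of the ports in $h_u$ add up to the base of $\alpha(h_u)$. Call a port of $X$ \emph{served} if the base lengths of the grains in its twin add up to the base of the twin's stretch factor. Neither sum can exceed the corresponding base, and they can fall short only by multiples of $9$ and of $3$, respectively. Hence at most $P-P'$ left vertices are not full, and at most $S$ ports of $X$ are not served.

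Let $u$ be full. As $T>d$, the host $h_u$ contains exactly $d$ ports, and their numbers $c(e,\sigma)$ sum to $C_u$. In radix $R$ this sum has no carries. So there is one port for each colour present at $u$, and their terms $\sigma w_e$ sum to $b_u$. Let $e$ be an edge at $u$, and let the port of its colour belong to $e'$. Compatibility gives $u(e')\le u$. If $e'\ne e$, monotonicity gives $i(e')<i(e)$, and so $\eta_{i(e')}\ge\eta_{i(e)}+\eta$. A single such substitution adds at least $9\kappa\eta$ to the length, which overflows $h_u$. Therefore $h_u$ contains exactly one port $p_{e,\sigma_e}$ for each of its own edges. Set $\sigma_e=0$ if $u(e)$ is not full. The edge set with indicator $(\sigma_e)$ satisfies every full vertex.

Now let $p_{e,\sigma}$ be served. As $T>\kappa$, its twin contains exactly $\kappa$ grains, of which $c(e,\sigma)$ are large. They belong to groups $i\le i(e)$. If one of them came from an earlier group, their stretch factors would have total excess at least $\kappa\eta_{i(e)}+\eta-\eta/2$, and they would not fit. So they all belong to group $i(e)$.

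Consider a right vertex $i$ whose neighbours are all full and whose $d$ ports $p_{e,\sigma_e}$ are all served. Their twins use all $d\kappa$ grains of group $i$. Counting the large ones gives $\sum_{i(e)=i}c(e,\sigma_e)=C'_i$, so $i$ is satisfied. By \eqref{eq:def}, the number of unsatisfied vertices is at most
\[(d+1)(P-P')+S\le(d+2)(C_{max}-C^*+1).\]
For a negative instance, it follows that $C_{max}\ge C^*+\gamma N/(d+2)-1$. Since $C^*=O(N)$, the two cases differ by a constant ratio.
\end{proof}

\section{Polynomial-time approximation schemes}

We solve a general packing problem and then apply it to coupled-tasks. The notation of the previous section is no longer in force.

\subsection{A recursive packing problem}

An instance of \textsc{recursive packing} has $n$ tasks with weights $\alpha(x)>0$ of total $W$, and $q$ \emph{modes}. A mode $\mu$ has coefficients $\lambda_\mu,c_\mu\in[1,4]$. A relation $(x,\mu)\to(y,\mu')$ is given, which holds only if $x\ne y$.

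A solution gives each task $y$ a mode $\mu_y$ and at most one parent. The \emph{length} of $y$ is $\ell_y=\lambda_{\mu_y}\alpha(y)$. A \emph{link} from a parent $x$ to a child $y$ requires $(x,\mu_x)\to(y,\mu_y)$, and the children of $x$ must have total length at most $\alpha(x)$. The cost is the sum of $c_{\mu_y}\alpha(y)$ over the tasks without a parent. Deleting the link to $y$ preserves feasibility and costs at most $4\alpha(y)\le4\ell_y$.

A \emph{layout of width $k$} is a tree whose leaves are the tasks, with at most $k$ \emph{rectangles} $A\times B$ contained in $\to$ at each internal node $v$. These rectangles must cover every related pair for which the tree path between the two tasks passes through $v$.

\begin{thm}\label{th:pack}
For fixed $q$, $k$ and $\epsilon>0$, given an instance of \textsc{recursive packing} with a layout of width $k$, a randomized polynomial-time algorithm finds a solution of expected cost at most $\OPT+\epsilon W$.
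\end{thm}

The proof occupies Sections~\ref{sec:lp} to~\ref{sec:fill}. It suffices to obtain an error $O(\epsilon W)$ with an absolute constant. Assume that $p=1/\epsilon\ge4$ is an integer, and put
\[\delta=\epsilon^{10},\qquad \Lambda=\frac{k}{\epsilon\delta},\qquad Q=\Lambda^p .\]

\subsection{The linear program}\label{sec:lp}

The construction depends on two shifts $a,r\in\{0,\dots,p-1\}$. We try them all and keep the best result.

\emph{Bands.} For $b\ge1$, let $t_b=WQ^{a-p(b-1)}$. Set aside the tasks of weight less than $\epsilon W/n$, and those with weight in some interval $(t_{b+1},Qt_{b+1}]$. They will have no links. \emph{Band} $b$ consists of the remaining tasks with weight in $(Qt_{b+1},t_b]$, and $W_b$ is its total weight. Only the first $O(\log n)$ bands can be non-empty. If $y$ lies in a later band than $x$, then $\ell_y\le4\alpha(x)/Q\le\epsilon\alpha(x)$.

\emph{Pieces.} For $0\le i\le p$, choose a set $J_{b,i}$ of at most $W_b/(\Lambda^it_b)$ internal nodes whose removal leaves components of band-$b$ weight at most $\Lambda^it_b$. To find it, root the tree at an internal node. Repeatedly select a deepest node whose remaining subtree is too heavy, and delete that subtree. List these sets in the order
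\[J_{1,p},\dots,J_{1,0},\ J_{2,p},\dots,J_{2,0},\ \dots\]
The \emph{pieces} of level $b\ge1$ are the components left by removing all sets up to and including $J_{b,r}$. The whole tree is the piece of level $0$. Inclusion between consecutive levels arranges the pieces in a hierarchy of depth $O(\log n)$.

Let $P$ have level $b$. The tasks \emph{of} $P$ are its leaves in band $b$, and the tasks \emph{below} $P$ are its leaves in later bands. The tasks of $P$ weigh at most $g_b=\Lambda^rt_b$ in total, so there are at most $Q^p$ of them.

A \emph{hub} of $P$ is a node of $P$ in a set listed strictly between $J_{b,r}$ and $J_{b+1,r}$ (before $J_{1,r}$ if $b=0$). A \emph{market} of $P$ is a hub together with one of its rectangles. A \emph{channel} of $P$ is a task of $P$ or a market of $P$. For such a channel $c$, write $g(c)=g_{b+1}$.

Level $b$ has at most $2W_b/t_b+2W_{b+1}/(\Lambda g_{b+1})$ hubs and at most $W_b/(Qt_{b+1})$ tasks, where the terms in $W_b$ are absent for $b=0$. Since $\Lambda g_{b+1}\le Qt_{b+1}\le t_b$, summing over all channels gives
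\begin{equation}\label{eq:few}
\sum_cg(c)\le\frac{(4k+1)W}{\Lambda}\le5\epsilon\delta W .
\end{equation}

\emph{Histories.} A \emph{summary} of $P$ specifies the modes of its tasks, valid links among them, and for each of its tasks $x$ a \emph{reserve} $\rho_x\in\{0,\epsilon\alpha(x),\dots,\alpha(x)\}$. The reserve and the children of $x$ in the summary must fit into $\alpha(x)$. What remains is the \emph{free space} of $x$. A \emph{history} of $P$ lists a summary for $P$ and for each of its ancestors. A piece has boundedly many summaries, and hence $2^{O(\log n)}$ histories.

\emph{Options.} Fix a history of $P$ and a task $x$ of $P$, with mode $\mu$. An \emph{option} of $x$ has two parts.
\begin{itemize}
\item If $x$ has no parent in the summary, it may name as its \emph{destination} a channel of a proper ancestor of $P$. This is either a task that may be its parent under the modes in the history, or a market $A\times B$ with $(x,\mu)\in B$.
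\item It may open \emph{slots}. A slot belongs to a market $A\times B$ of a proper ancestor, with $(x,\mu)\in A$, and has one of the at most $qn$ possible task lengths. At most $p$ slots are \emph{rigid}. Their \emph{volume} equals their length, and together they fit into the free space. At most one slot is \emph{fluid}. Its length is at most $\epsilon\alpha(x)$, and its volume is all the remaining free space.
\end{itemize}
There are polynomially many options. The volume of a task is its length.

\emph{The program.} There are variables $z_H\ge0$ for histories, and $z_{x,H,o}\ge0$ for options, with $\sum_oz_{x,H,o}=z_H$. The unique history of level $0$ has value $1$. For each child piece, the values of the extensions of $H$ sum to $z_H$. These variables describe a random \emph{ideal process}, in which each piece extends the history of its parent and each task draws an option. For every piece $P$ and every history $H$ of $P$, we require the following, conditionally on $H$.
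\begin{enumerate}
\item[(L1)] For each task $x$ of $P$, the expected volume with destination $x$ is at most $\rho_x$.
\item[(L2)] For each market of $P$ and each length $\ell$, the tasks of length $\ell$ with this destination have the same expected volume as the slots of length $\ell$ in this market.
\end{enumerate}
After multiplication by $z_H$, these conditions are linear. We minimize the expected cost of the tasks that have neither a parent in their summary nor a destination. The program has polynomial size.

\begin{lem}\label{lem:lp}
For some $a$ and $r$, the tasks set aside weigh at most $2\epsilon W$, and the program has value at most $\OPT+O(\epsilon W)$.
\end{lem}

\begin{proof}
The intervals $(t_{b+1},Qt_{b+1}]$ for different values of $a$ are disjoint, so some $a$ satisfies the first claim. Remove the tasks set aside from an optimal solution. Their children weigh no more than they do, so this costs $O(\epsilon W)$.

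Say that a link has index $i$ if the first listed set met by its tree path is some $J_{b,i}$. The list does not depend on $r$. Choose $r$ such that the children of the links of index $r$ weigh at most $\epsilon W$, and delete these links.

Consider a remaining link from $x$ to $y$. The band of $y$ is not earlier than that of $x$. If the path stays in the piece having $x$ as a task, then $y$ is a task of that piece or lies below it. We call the link \emph{internal} or \emph{private}, respectively. Otherwise, let $P$ be the deepest piece containing the path, and let $b$ be its level. Both tasks lie below $P$. The first set met by the path comes after those removed to form level $b$, and no later than $J_{b+1,r}$. It is not $J_{b+1,r}$, so the path contains a hub of $P$. We attach the link to a market of $P$ that covers it.

For each $x$, round the volume of its private children down to a multiple $\rho_x$ of $\epsilon\alpha(x)$. Deleting private links of volume at most $2\epsilon\alpha(x)$ makes the others fit. The modes, internal links and reserves fix one history for each piece, and the other links fix the destinations.

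Each child of $x$ attached to a market and longer than $\epsilon\alpha(x)$ gives a rigid slot. Let $V$ be the remaining free space. For each other child $y$ attached to a market, use its length and market for the fluid slot with probability $\ell_y/V$. These probabilities sum to at most one. Conditions (L1) and (L2) hold, and the objective equals the cost of the modified solution.
\end{proof}

\subsection{Rounding by damped conditioning}\label{sec:round}

Sampling the ideal process would not suffice: the summary of a single piece could decide most of the volume sent to a channel. We therefore condition only on histories of small influence.

The \emph{load} of a task $x$ on a channel $c$ is its length if its destination is $c$, plus the volume of its slots in $c$. Its loads sum to at most $5\alpha(x)$. For a history $H$ of a piece $P'$, let $m_c(H)$ be the expected load on $c$ of the tasks below $P'$, in the ideal process conditioned on $H$.

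We treat the pieces level by level, using independent draws within a level. A piece $P$ receives a distribution $\xi_P$ on its histories and produces a distribution $\xi_P^+$. The distribution received at level $0$ is trivial. A child piece receives the extension of $\xi_P^+$ by one step of the ideal process. For a channel $c$ of $P$, put $M_c=\sum_H\xi_P^+(H)m_c(H)$. The piece $P$ is treated as follows.
\begin{enumerate}
\item Call a history $H$ of $P$ \emph{bad} if $m_c(H)>\delta2^{-t}M_c$ for some channel $c$ of the ancestor $t\ge1$ levels above $P$, and \emph{good} otherwise. Let $\xi_P^{bad}$ be the restriction of $\xi_P$ to the bad histories, and let $\pi_P$ be its mass.
\item Draw $H_P$ from $\xi_P$. Draw the option of each task $x$ of $P$ with probabilities $z_{x,H_P,o}/z_{H_P}$.
\item Writing $[H]$ for the point mass at $H$, put
\[\xi_P^+=\begin{cases}\xi_P&\text{if $H_P$ is bad,}\\ (1-\pi_P)[H_P]+\xi_P^{bad}&\text{if $H_P$ is good.}\end{cases}\]
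\end{enumerate}
Given the earlier levels, $\E\,\xi_P^+=\pi_P\xi_P+(1-\pi_P)\xi_P=\xi_P$. Hence the history and option of each task have the same joint law as in the ideal process. However, the history drawn by a piece need not extend the one drawn by its parent.

\begin{lem}\label{lem:var}
Let $c$ be a channel of a piece $P$ of level $b$, and condition on all draws at levels at most $b$. Let $F=\sum_xf_x$, summed over the tasks below $P$. Suppose that $f_x$ is a function of the history and option drawn for $x$, and lies between $0$ and the load of $x$ on $c$. Then $\E F$ is the expectation of $F$ in the ideal process started from $\xi_P^+$, and
\[\operatorname{Var}F\le\sigma_c^2:=10\,g(c)M_c+2\delta M_c^2 .\]
\end{lem}

\begin{proof}
Define $m_F(H)$ like $m_c(H)$, with $f_x$ in place of the load. Let $F_t$ be the sum of $f_x$ over the tasks of the pieces at depths $1,\dots,t$ below $P$, plus the sum of $\sum_H\xi_{P'}^+(H)m_F(H)$ over the pieces $P'$ at depth $t$. Since $\E\,\xi_{P'}^+=\xi_{P'}$, the sequence $(F_t)$ is a martingale. It starts at the stated expectation and ends at $F$.

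Given the earlier levels, $F_t-F_{t-1}$ is a sum of independent centred terms, one for each $P'$ at depth $t$. This term is the centred version of $Y+Y'$, where $Y$ is the contribution of the tasks of $P'$ and $Y'=\sum_H\xi_{P'}^+(H)m_F(H)$.

As $0\le Y\le5g(c)$, we have $\operatorname{Var}Y\le5g(c)\,\E Y$. If $H_{P'}$ is bad, then $Y'=\E Y'$. Otherwise $Y'-\E Y'=(1-\pi_{P'})(m_F(H_{P'})-\bar m)$, where $\bar m$ is the mean of $m_F$ given that the history is good. Hence
\[\operatorname{Var}Y'\le\sum_{H\text{ good}}\xi_{P'}(H)m_F(H)^2\le\delta2^{-t}M_c\sum_H\xi_{P'}(H)m_c(H).\]
The statement on expectations, applied to the loads, gives
\begin{equation}\label{eq:mass}
\E\sum_{P'\text{ at depth }t}\ \sum_H\xi_{P'}(H)m_c(H)\le M_c .
\end{equation}
Likewise, the variables $Y$ of all depths have total expectation at most $M_c$. Now use $\operatorname{Var}(Y+Y')\le2\operatorname{Var}Y+2\operatorname{Var}Y'$ and sum over the orthogonal increments.
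\end{proof}

\begin{lem}\label{lem:err}
We have $\E\sum_c\sigma_c=O(\epsilon^5W)$. Moreover, $\E\sum_P\pi_P\,\alpha(P)=O(\epsilon W)$, where $\alpha(P)$ is the weight of the tasks of $P$.
\end{lem}

\begin{proof}
We have $\sigma_c=O(\sqrt\delta\,M_c+g(c)/\sqrt\delta)$ and $\E\sum_cM_c\le5W$. The first claim follows from \eqref{eq:few}.

Fix a channel $c$ of level $b$. By \eqref{eq:mass} and Markov's inequality, the histories that $c$ makes bad at depth $t$ have expected total mass at most $2^t/\delta$. (If $M_c=0$, this mass is zero.) A piece at that depth has weight at most $g_{b+t}\le4^{1-t}g(c)$. Thus $c$ contributes at most $4g(c)/\delta$ to the second sum, and \eqref{eq:few} applies again.
\end{proof}

\subsection{Construction of the packing}\label{sec:fill}

Each piece $P$ adopts the modes, links and reserves of its own summary in $H_P$. It remains to find parents for the tasks that have a destination.

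\begin{lem}\label{lem:priv}
The tasks whose destination is a task can be linked within the reserves, except for an expected volume $O(\epsilon W)$.
\end{lem}

\begin{proof}
Let $x$ be a task of $P$. Among the tasks with destination $x$, reject those whose history does not extend $H_P$. Condition on the levels up to that of $P$. By Lemma~\ref{lem:var} and (L1), the rejected tasks have expected volume at most $\alpha(x)(1-\xi_P^+(H_P))$. The mean of this bound over the draw of $H_P$ is at most $2\pi_P\alpha(x)$.

The other tasks may be linked to $x$ in its actual mode. Their volume $F$ has conditional mean at most $\rho_x$, so $\E(F-\rho_x)^+\le\sigma_x$. Reject them one by one until the rest fit. This loses at most $(F-\rho_x)^++\epsilon\alpha(x)$. Sum over $x$ and apply Lemma~\ref{lem:err}.
\end{proof}

\begin{lem}\label{lem:market}
The tasks whose destination is a market can be linked within the total slot volume of each parent, except for an expected volume $O(\epsilon W)$.
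\end{lem}

\begin{proof}
Fix a market $c$, and condition on the levels up to that of its piece. Since $c$ is a rectangle, any task sent to $c$ may be linked to the owner of any slot of $c$. By (L2) and Lemma~\ref{lem:var}, the tasks and the slots of length $\ell$ have the same expected volume $\nu(\ell)$, which we can compute. Let $M=\sum_\ell\nu(\ell)=M_c/2$. Lengths with $\nu(\ell)=0$ do not occur and are ignored.

\emph{Grouping.} Call a class $[2^j,2^{j+1})$ of lengths \emph{heavy} if its $\nu$-mass is at least $\epsilon^3M$. Each heavy class is a \emph{block}, on which we put $\omega(\ell)=2^j/\ell$. The other classes together form the \emph{light block}, on which $\omega=1$. If the light block has mass less than $\epsilon M$, we reject its tasks. Always $1/2\le\omega\le1$.

Cut each retained block, in increasing order of length, into $p$ parts of equal $\omega\nu$-mass. A length may be shared among consecutive parts, and $\phi_i(\ell)$ denotes its fraction in part $i$. Tasks of part $i$ will use slots of part $i+2$, which are at least as long. The last two parts are rejected. Over all blocks, they have expected volume at most $4\epsilon M$.

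In the light block, each part has mass at least $\epsilon^2M$, so it meets more than $p$ classes. Its extreme lengths therefore have ratio at least $2^{p-1}\ge p$. In this block, every length of part $i$ is thus at most $\epsilon$ times every length of part $i+2$.

\emph{Fractional assignment.} For a block and an index $i\le p-2$, put
\[S=\sum_{\text{tasks }y}\omega(\ell_y)\phi_i(\ell_y)\ell_y,\qquad D=\sum_{\text{slots }s}\omega(\ell_s)\phi_{i+2}(\ell_s)\,vol(s).\]
Unless both sums vanish, assign to slot $s$ the fraction
\[\phi_i(\ell_y)\,\frac{\omega(\ell_s)\phi_{i+2}(\ell_s)\,vol(s)}{\max(S,D)}\]
of task $y$. The unassigned volume of part $i$ is at most $2(S-D)^+$. The sums $S$ and $D$ have equal means, and Lemma~\ref{lem:var} applies to both. So this volume has expectation at most $4\sigma_c$. There are at most $2\epsilon^{-4}$ choices of a block and an index. By Lemma~\ref{lem:err}, the expected unassigned volume over all markets is at most
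\[\E\sum_c\big(5\epsilon M_c+8\epsilon^{-4}\sigma_c\big)=O(\epsilon W).\]

A slot $s$ of a heavy block receives a fractional number of tasks at most $vol(s)/\ell_s$, each of length at most $\ell_s$. A slot of the light block receives volume at most $vol(s)$, from tasks of length at most $\epsilon\ell_s$.

\emph{Integral assignment.} Apply (K5) with the following machines:
\begin{itemize}
\item one for each rigid slot of a heavy block;
\item one for each task $x$, pooling all its other slots;
\item one for rejection, on which a task costs its length.
\end{itemize}
The rejected volume does not increase. A machine of the first kind receives at most one task, and this task fits. The pooled machine of $x$ receives only tasks of length at most $\epsilon\alpha(x)$, and they fit once the largest is removed. These removals lose at most $\epsilon W$ in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pack}]
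The internal children, the reserve and the slots of $x$ have total volume at most $\alpha(x)$, so the solution is feasible. The tasks with neither an internal parent nor a destination have expected cost equal to the value of the program. For the shifts of Lemma~\ref{lem:lp}, this value is at most $\OPT+O(\epsilon W)$, and the tasks set aside cost $O(\epsilon W)$. The rejected tasks cost $O(\epsilon W)$ in expectation by Lemmas~\ref{lem:priv} and~\ref{lem:market}. Every distribution used has polynomial support, and all the required expectations are computed from the variables $z$.
\end{proof}

\subsection{Application to coupled-tasks}

\begin{thm}\label{th:ptas}
The problem \prob{} admits a randomized \PTAS{} in each of the following cases:
\begin{enumerate}
\item $G$ is triangle-free, has bounded clique-width and has no tie;
\item every component of $G$ has bounded neighbourhood diversity;
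\item $G$ is complete multipartite.
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{eq:slack}, an additive error $O(\epsilon W)$ suffices.

1. By Remark~\ref{rem}, a schedule has no pair, and no task has both a parent and a child. Use two modes, \emph{outer} and \emph{inner}, both with $\lambda=c=3$. Let $(x,\text{outer})\to(y,\text{inner})$ when $xy$ is an edge. Packings then correspond to schedules of the same cost. In the tree of (K6), a path through a node has exactly one end under one of its two children. The boundedly many neighbourhoods across these two cuts give boundedly many rectangles. Theorem~\ref{th:pack} applies.

2. The optimum is additive over components, so consider one component. Let $\tau(x)$ be the type of $x$. Call two types adjacent if all distinct tasks of these types are adjacent. A mode consists of a set $S$ of types and one of three roles:
\[\text{single }(\lambda=c=3),\qquad\text{leader }(\lambda=c=4),\qquad\text{follower }(\lambda=1,\ c=3).\]
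A task $x$ with set $S$ may be the parent of $y\ne x$ with set $S'$ if $S'=S\cup\{\tau(x)\}$, the type $\tau(y)$ is adjacent to all types of $S'$, and one of the following holds:
\begin{itemize}
\item $x$ is single and $y$ is not a follower;
\item $x$ is a leader, $y$ is a follower and $\alpha(x)=\alpha(y)$.
\end{itemize}
A schedule gives a packing of the same cost. Represent each pair by a leader with its follower as only child, and let $S$ record the types of the ancestors.

Conversely, the links of a packing form a forest, because followers have no children and all other links decrease $\alpha$. The sets $S$ make each task adjacent to all its ancestors. A leader has at most one follower, with which it forms a pair. A leader without a follower, or a follower without a leader, is scheduled as a single task. The makespan is at most the cost.

As a layout, take the caterpillar whose leaves are sorted by $\alpha$. A path through a given node crosses one of two consecutive cuts of this order. At most one value of $\alpha$ occurs on both sides of a cut. Across the cut, the relation therefore depends only on the sides, the types, the modes and whether the factors equal this value. The width is bounded, and Theorem~\ref{th:pack} applies.

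3. Colour the parts independently with $\lceil1/\epsilon\rceil$ colours, and delete the edges inside each colour. The resulting graph satisfies Case~2. In an optimal schedule for $G$, move to the end every task that overlaps a task of the same colour and of at least the same stretch factor. The descendants of $x$ have total stretch at most $\alpha(x)/2$, and a partner has stretch $\alpha(x)$. The moved tasks thus have expected total stretch at most $\frac32\epsilon W$, so the optimum increases by $O(\epsilon W)$ in expectation.
\end{proof}

\section{On the boundary between approximation schemes and \APX-hardness}

\begin{thm}\label{th:border}
The following statements hold for \prob.
\begin{enumerate}
\item It is \APX-hard on every hereditary class containing half graphs of arbitrarily large order.
\item It admits a randomized \PTAS{} on every proper hereditary subclass of the difference graphs, of the threshold graphs or of the co-difference graphs.
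\item On the graphs with no induced copy of a fixed graph $H$, it admits a randomized \PTAS{} if $H$ is an induced subgraph of $P_3$ or $\overline{P_3}$. It is \APX-hard otherwise.
\end{enumerate}
\end{thm}

\begin{proof}
Reversing the positions exchanges the roles of $A$ and $B$, so for threshold graphs we may assume that $A$ is the clique. Sort the vertices of a nested graph by position, putting $A$ first at equal positions. This describes the graph by a word over $\{A,B\}$. Within each of the three classes, subsequences describe induced subgraphs. Every word of length $t$ is a subsequence of any word with at least $2t$ maximal runs of equal letters.

1. In a half graph, colour each pair $i<j$ according to the presence of the edges $a_ia_j$ and $b_ib_j$. By Ramsey's theorem, there is one of the three nested classes whose graphs with words $(AB)^t$ all belong to our class. Our class then contains this whole nested class, and Theorem~\ref{th:hard} applies.

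2. If the subclass omits a graph on $t$ vertices, then the words of its members have fewer than $2t$ runs. Taking the runs as types bounds the neighbourhood diversity, and Theorem~\ref{th:ptas} applies.

3. The $P_3$-free graphs are disjoint unions of cliques, and the $\overline{P_3}$-free graphs are complete multipartite. Theorem~\ref{th:ptas} covers both. If $H$ lies outside one of the three nested classes, then that class is $H$-free, and Theorem~\ref{th:hard} applies. Suppose finally that $H$ belongs to all three. Then $H$ and its complement are bipartite, so $H$ has at most four vertices. With four vertices it would be $2K_2$, $P_4$ or $C_4$, none of which is a threshold graph. Hence $H$ is an induced subgraph of $P_3$ or $\overline{P_3}$.
\end{proof}

\section{Conclusion}

On triangle-free graphs without ties, bounded clique-width is enough for a randomized approximation scheme, whatever the stretch factors. With ties, one nested family of neighbourhoods already makes the problem \APX-hard. This identifies three minimal hard hereditary classes, and settles the classes defined by one forbidden induced subgraph.

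These results are qualitative. The exponent of the running time grows very quickly with $1/\epsilon$, and we have not computed the constant of Theorem~\ref{th:hard}. Excluding a half graph is necessary for a scheme on a hereditary class (unless $\mathcal{NP}\subseteq\mathcal{BPP}$), but we do not claim that it is sufficient. A classification of all hereditary classes remains open.

\begin{thebibliography}{99}
\small
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems. \emph{J. ACM} 45 (1998).
\bibitem{BCHKS} M. Bellare, D. Coppersmith, J. H\aa stad, M. Kiwi and M. Sudan, Linearity testing in characteristic two. \emph{IEEE Trans. Inform. Theory} 42 (1996).
\bibitem{BS} E. Ben-Sasson and M. Sudan, Short PCPs with polylog query complexity. \emph{SIAM J. Comput.} 38 (2008).
\bibitem{BY} J. Bourgain and A. Yehudayoff, Expansion in $SL_2(\mathbb R)$ and monotone expanders. \emph{Geom. Funct. Anal.} 23 (2013).
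\bibitem{CKP} A. Caprara, H. Kellerer and U. Pferschy, A PTAS for the multiple subset sum problem with different knapsack capacities. \emph{Inform. Process. Lett.} 73 (2000).
\bibitem{Cher} M. Cherniavskii, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov and A. Shekhovtsov, A $(12/11+\varepsilon)$-approximation for nonpreemptive throughput maximization. arXiv:2611.24201.
\bibitem{DGKS} B. Darties, R. Giroudeau, J.-C. K\"onig and G. Simonin, Some complexity and approximation results for coupled-tasks scheduling problem according to topology. \emph{RAIRO Oper. Res.} 50 (2016). arXiv:1706.02214.
\bibitem{Dawande} M. Dawande, J. Kalagnanam, P. Keskinocak, F.S. Salman and R. Ravi, Approximation algorithms for the multiple knapsack problem with assignment restrictions. \emph{J. Comb. Optim.} 4 (2000).
\bibitem{Dinur} I. Dinur, The PCP theorem by gap amplification. \emph{J. ACM} 54 (2007).
\bibitem{DW} Z. Dvir and A. Wigderson, Monotone expanders: constructions and applications. \emph{Theory Comput.} 6 (2010).
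\bibitem{EKS} T. Ebenlendr, M. Kr\v c\'al and J. Sgall, Graph balancing: a special case of scheduling unrelated parallel machines. \emph{Algorithmica} 68 (2014).
\bibitem{FKS} Y. Fairstein, A. Kulik and H. Shachnai, Modular and submodular optimization with multiple knapsack constraints via fractional grouping. arXiv:2007.10470.
\bibitem{FL} W. Fernandez de la Vega and G.S. Lueker, Bin packing can be solved within $1+\varepsilon$ in linear time. \emph{Combinatorica} 1 (1981).
\bibitem{FS} K. Friedl and M. Sudan, Some improvements to total degree tests. \emph{Proc. ISTCS} (1995). arXiv:1307.3975.
\bibitem{GKDS} R. Giroudeau, J.-C. K\"onig, B. Darties and G. Simonin, Bounds and approximation results for scheduling coupled-tasks with compatibility constraints. \emph{Proc. PMS} (2016). arXiv:1706.02200.
\bibitem{HM} D.S. Hochbaum and W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI. \emph{J. ACM} 32 (1985).
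\bibitem{JMS} K. Jansen, M. Maack and R. Solis-Oba, Structural parameters for scheduling with assignment restrictions. arXiv:1701.07242.
\bibitem{MJ} M. Maack and K. Jansen, Inapproximability results for scheduling with interval and resource restrictions. arXiv:1907.03526.
\bibitem{OP} A.J. Orman and C.N. Potts, On the complexity of coupled-task scheduling. \emph{Discrete Appl. Math.} 72 (1997).
\bibitem{OS} S. Oum and P. Seymour, Approximating clique-width and branch-width. \emph{J. Combin. Theory Ser. B} 96 (2006).
\bibitem{PY} C.H. Papadimitriou and M. Yannakakis, Optimization, approximation, and complexity classes. \emph{J. Comput. System Sci.} 43 (1991).
\bibitem{Shapiro} R.D. Shapiro, Scheduling coupled tasks. \emph{Naval Res. Logist. Quart.} 27 (1980).
\bibitem{SA} H.D. Sherali and W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. \emph{SIAM J. Discrete Math.} 3 (1990).
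\bibitem{ST} D.B. Shmoys and \'E. Tardos, An approximation algorithm for the generalized assignment problem. \emph{Math. Program.} 62 (1993).
\end{thebibliography}

\end{document}
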